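# Transfer Learning for Nonparametric Regression: The Sharp Minimax Risk and Adaptation without Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression with a source sample whose mean function differs from the target mean function by a polynomial and a bias that is small in $L_1$. Cai and Pu (2024) found the minimax risk of this problem up to an eighth power of a logarithm. We determine it up to constants, for all sample sizes and bias strengths. The rate contains a fractional power of a logarithm, so neither earlier bound is sharp in general. The result extends to bias measured in any $L_p$ norm, $1\le p\le\infty$, and to Hölder offsets in place of polynomials. One algorithm, which takes no tuning parameters and runs in nearly linear time, attains the rate over all these classes. When the source is smoother and larger and the bias term dominates, we also find the exact asymptotic constant.

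## 1 Introduction

Data from a related population can make up for a small sample from the population of interest. A basic task of transfer learning theory is to measure what such data are worth. We consider this task for nonparametric regression under posterior drift. Two independent i.i.d. samples are observed,
$$Y_i=f(X_i)+z_i,\quad i\le n,\qquad\quad Y_i'=g(X_i')+z_i',\quad i\le m,$$
from a target distribution $Q$ and a source distribution $P$, with covariates in $[0,1]^d$. The goal is to estimate $f$ under squared $L_2$ loss.

In the model of Cai and Pu (2024), $f$ has Hölder smoothness $\beta$, $g$ has Hölder smoothness $\beta_P$, and $f-g$ lies within $L_1$ distance $\epsilon$ of a polynomial. They call $\epsilon$ the bias strength. Write
$$\bar\beta=\beta\vee\beta_P,\qquad \rho(N,s)=N^{-\frac{2s}{2s+d}},\qquad \rho(N,\infty)=\frac1N,\qquad r=n^{-\frac{\beta}{2\beta+d}} .$$
Their main theorems show that the minimax risk $R$ satisfies
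$$\rho(n\vee m,\bar\beta)+(\epsilon\wedge r)r+\frac1n\ \lesssim\ R\ \lesssim\ \rho(n\vee m,\bar\beta)\ln^4(n\vee m)+(\epsilon\wedge r)r\ln^8n+\frac{\ln^4n}{n},\tag{1}$$
and that the upper bound can be attained adaptively. This leaves open the order of $R$ and whether adaptation has a cost. They also propose replacing the polynomial by a Hölder function as a direction for further work.

### 1.1 Main Results and Our Contribution

We first close the gap in (1). In the same model, uniformly in $n$, $m$ and $\epsilon$,
$$R\asymp\rho(n\vee m,\bar\beta)+\min\Big\{r^2,\ \ \epsilon r\,\big[\ln(e+r/\epsilon)\big]^{\frac{\beta}{2\beta+d}},\ \ \epsilon^{\frac{2\beta+d}{\beta+d}}\Big\}+\frac1n .\tag{2}$$
In particular, the lower bound in (1) cannot always be attained. If $\epsilon=n^{-a}$ with $\frac{\beta}{2\beta+d}<a<\frac{\beta+d}{2\beta+d}$ and $m$ is large, it is too small by the factor $(\ln n)^{\beta/(2\beta+d)}$.

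We go beyond (2) in three ways.

1. **A larger model.** Theorems 1 and 2 give the sharp rate when $f-g$ is within $L_p$ distance $\epsilon$ of a polynomial or of a Hölder function of any smoothness. The source function may be merely bounded and measurable.
2. **Adaptation at no cost.** Theorem 4 shows that one estimator attains the rate without knowing any parameter of the class. This includes the regime in which the rate is $1/n$.
3. **The exact constant.** Theorem 3 evaluates $R$ up to a factor $1+o(1)$ when $\beta$ is not an integer, the source is smoother and larger, and the logarithmic term in (2) dominates.

### 1.2 Related Literature

The closest work is Cai and Pu (2024). The model, the auto-smoothing and super-acceleration phenomena, and the idea of clipping a biased source estimate are theirs. They clip function values to a confidence band built from the target sample. We clip wavelet coefficients to deterministic bounds. We know of no later work that sharpens (1).

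Smooth offsets without a bias component were studied by Wang et al. (2016), Du et al. (2017) and Lin and Reimherr (2024). The last paper gives minimax rates over Sobolev classes, with a logarithmic loss under adaptation. Recent work treats cellwise transformations of the source (Halconruy et al., 2026), neural network estimators (Ren et al., 2026) and known links between the domains (Xiang et al., 2026). For classification under posterior drift, see Cai and Wei (2021) and Reeve et al. (2021).

Several of our tools are borrowed. A source fit followed by a sparse correction is used in linear regression by Bastani (2021) and Li et al. (2022). The logarithm in (2) has the same origin as that for $\ell_p$ balls in Donoho and Johnstone (1994), and our lower bounds use independent block priors (Johnstone, 2019). The penalty comes from Birgé and Massart (2001), and the hold-out argument is standard (Wegkamp, 2003). That ordered families are cheap to tune goes back to Kneip (1994); see also Bellec and Yang (2019). Exact constants given by extremal problems appear in Korostelev (1993) and Donoho (1994), and thresholding by the energy of a neighbourhood appears in Cai and Silverman (2001).

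### 1.3 Organization and Notation

Section 2 defines the model. Section 3 gives the estimator and the minimax risk, and Section 4 treats adaptation. Section 5 covers several sources, and Section 6 lists open questions. Proofs are in the Appendix.

Norms are taken with respect to Lebesgue measure, and $\|\cdot\|=\|\cdot\|_2$. We write $[x]_a=(-a)\vee(x\wedge a)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, $m$ or $\epsilon$.

## 2 Problem Formulation

**Definition 1.** For $s>0$, let $w(s)$ be the largest integer strictly below $s$, and put
$$|u|_s=\max_{|\mathbf t|=w(s)}\ \sup_{x\ne y}\frac{|D^{\mathbf t}u(x)-D^{\mathbf t}u(y)|}{|x-y|^{s-w(s)}} .$$
The class $\mathcal H(s,L)$ consists of the functions on $[0,1]^d$ with $\max_{|\mathbf t|\le w(s)}\|D^{\mathbf t}u\|_\infty+|u|_s\le L$. The class $\mathcal H(0,L)$ consists of the measurable functions bounded by $L$.

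**Definition 2.** For $0<\gamma<\infty$, the offset class is $\mathcal S_\gamma=\mathcal H(\gamma,M)$. The class $\mathcal S_\infty$ consists of the polynomials of degree at most $T$ with coefficients in $[-M,M]$.

Fix $\beta>0$, $\beta_P\ge0$, $\gamma\in(0,\infty]$ and $p\in[1,\infty]$. Fix also positive constants $L_Q,L_P,M,u_2$, $u_1\ge1$ and $C^L\le1\le C^U$. The parameter space $F$ consists of the pairs $(Q,P)$ such that:

- $f\in\mathcal H(\beta,L_Q)$ and $g\in\mathcal H(\beta_P,L_P)$;
- $f=g+\psi+h$, with $\psi\in\mathcal S_\gamma$ and $\|h\|_p\le\epsilon$;
- both covariate densities take values in $[C^L,C^U]$;
- given its covariate, each noise variable has mean zero and satisfies $\mathbb P(|z|\ge x)\le u_1e^{-u_2x^2}$ for all $x>0$.

For $n\ge3$, $m\ge0$ and $\epsilon>0$, the minimax risk is
$$R=\inf_{\hat f}\sup_{(Q,P)\in F}\mathbb E\|\hat f-f\|^2 .$$
The model of Cai and Pu is the case $p=1$, $\gamma=\infty$. The condition $u_1\ge1$ only avoids forcing the noise to have an atom at zero.

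## 3 Minimax Risk

### 3.1 Local Polynomial Regression

Fix an integer $\kappa\ge1$. Let $V_j$ be the space of functions that are polynomials of degree at most $\kappa$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$.

We use the orthonormal basis $\{\phi_{jk}:j\ge0,\ 1\le k\le D_j\}$ of Alpert (1993). Level $0$ spans $V_0$. Level $j\ge1$ spans $V_j\ominus V_{j-1}$ and consists of rescaled copies of a fixed basis of $V_1\ominus V_0$. Thus $2^{j-1}\le D_j\asymp2^{jd}$. Write
$$u_{jk}=\langle u,\phi_{jk}\rangle,\qquad a_j(s)=2^{-j(s+d/2)},\qquad a_j(\infty)=\mathbf 1\{j=0\}.$$

For a sample of size $N$, let $J=J(N)$ be the largest integer with $2^{Jd}\le1\vee(N/\ln^2(eN))$. Let $\mathcal E$ be the event that
$$N^{-1}\textstyle\sum_iv(X_i)^2\ge\|v\|^2/\kappa\quad\text{for all }v\in V_J .$$
For a response vector $y$, let $Sy$ be its least squares fit in $V_J$ on $\mathcal E$, and zero otherwise. For a function $u$, $Su$ denotes the fit to $(u(X_i))_i$.

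### 3.2 The Clip-and-Correct Algorithm

For $v\in V_J$ with $N_j$ nonzero coefficients at level $j$, set
$$\operatorname{pen}(v)=\sum_jN_j\ln(eD_j/N_j),$$
where empty levels contribute zero.

**Algorithm 1** (inputs $s>0$ and $\kappa$).

1. *Clip.* If $m<n$, put $U_s=0$. Otherwise compute $\tilde g=SY'$ on the source sample and put
$$U_s=\sum_{j\ge1}\sum_k[\tilde g_{jk}]_{\kappa a_j(s)}\,\phi_{jk}.$$
2. *Correct.* On the first $N=\lfloor n/3\rfloor$ target observations, compute $y=S(Y-U_s)$ and
$$\hat v=\operatorname*{arg\,min}_{v\in V_{J(N)}}\big\{\|y-v\|^2+160\kappa^2\operatorname{pen}(v)/N\big\}.$$
3. Output $\hat f=[U_s+\hat v]_\kappa$.

The minimization separates over levels and is solved by sorting.

Clipping suppresses the source noise. It also reduces a rough bias to one whose coefficients are as small as those of a $\beta$-smooth function. To state this, let $u^*$ be the function with coefficients $|u_{jk}|\wedge a_j(\beta)$. Below, $\kappa_0$ is a large constant depending only on the fixed parameters of $F$.

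**Lemma 1.** *Let $\kappa\ge\kappa_0$ and $0\le\bar\beta-s\le1/(J(n\vee m)+1)$. Put $\gamma'=\gamma\vee\beta$ if $m\ge n$, and $\gamma'=(\gamma\vee\beta)\wedge\bar\beta$ otherwise. There are random functions $\tilde h$ and $\zeta$ such that, for all $j,k$,*
$$|(f-U_s)_{jk}|\le Ca_j(\gamma')+C\tilde h^*_{jk}+|\zeta_{jk}|,$$
*with $\mathbb E\|\tilde h\|_q^2\lesssim(\epsilon+n^{-1/q})^2$ for $q=p\wedge2$, and $\mathbb E\|\zeta\|^2\lesssim\rho(n\vee m,\bar\beta)$.*

### 3.3 Minimax Risk

Put $q=p\wedge2$, $\lambda=\ln(e+r/\epsilon)$ and $\theta=\frac{2\beta+d}{\beta+d/q}\in[q,2]$. Define
$$\Delta=\min\Big\{r^2,\ \ \epsilon^q\Big(\frac\lambda n\Big)^{\frac{(2-q)\beta}{2\beta+d}},\ \ \epsilon^\theta\Big\},\qquad \Phi=\rho(n\vee m,\bar\beta)+\Delta+\rho(n,\gamma\vee\beta).$$

**Theorem 1 (Minimax upper bound).** *For each fixed $\kappa\ge\kappa_0$, Algorithm 1 with $s=\bar\beta$ satisfies $\sup_F\mathbb E\|\hat f-f\|^2\le C\Phi$.*

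**Theorem 2 (Minimax lower bound).** *$R\ge c\,\Phi$.*

Hence $R\asymp\Phi$, which is (2) when $p=1$ and $\gamma=\infty$.

We turn to the constant. Let $1\le p<2$, and for $0\le k\le d$ let $\Omega_k=[0,\infty)^k\times\mathbb R^{d-k}$. Let $\mathcal K_k$ be the smallest constant in the Gagliardo–Nirenberg inequality
$$\|\varphi\|^2\le\mathcal K_k\,\|\varphi\|_p^p\,\big(|\varphi|_\beta^d\,\|\varphi\|^{2\beta}\big)^{\frac{2-p}{2\beta+d}}.\tag{3}$$
Here $\varphi$ ranges over compactly supported $\beta$-smooth functions on $\Omega_k$, which need not vanish on its boundary. Section A.5 shows that $\mathcal K_k$ is finite. Put
$$\sigma^2=\frac{1+\ln u_1}{u_2},\qquad \lambda_k=0\vee\ln\big(n^{-\frac{p\beta+k}{2\beta+d}}\epsilon^{-p}\big).$$

**Theorem 3 (Exact constant).** *Let $1\le p<2$, $\gamma=\infty$, $\beta\notin\mathbb N$, $\beta_P>\beta$, $u_1>1$ and $C^U>1$. Suppose that $m\ge n\to\infty$, $\epsilon/r\to0$ and $\rho(m,\beta_P)+(\ln n)/n=o(\Delta)$. Then*
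$$R=(1+o(1))\ \epsilon^p\max_{0\le k<d}\mathcal K_k\Big\{L_Q^d\Big(\frac{2\sigma^2\lambda_k}{C^Ln}\Big)^{\beta}\Big\}^{\frac{2-p}{2\beta+d}} .$$

### 3.4 Discussion

For $p=1$ the bias term has four regimes. Let $\epsilon_0=n^{-\frac{\beta+d}{2\beta+d}}$ and $\epsilon_1=(\ln n/n)^{\frac{\beta+d}{2\beta+d}}$.

| Bias strength | Order of $\Delta+1/n$ | Hardest difference $f-g$ |
|---|---|---|
| $\epsilon\ge r$ | $r^2$ | bumps everywhere |
| $\epsilon_1\le\epsilon\le r$ | $\epsilon r\lambda^{\beta/(2\beta+d)}$ | bumps at unknown sites |
| $\epsilon_0\le\epsilon\le\epsilon_1$ | $\epsilon^{(2\beta+d)/(\beta+d)}$ | one bump at an unknown site |
| $\epsilon\le\epsilon_0$ | $1/n$ | a constant |

The logarithm is the cost of finding where the source is wrong. In Theorem 3, the index $k$ is the codimension of the face of the cube that carries the bumps. A face offers fewer sites than the interior, but it allows bumps that are cut off by the boundary.

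The choice of norm changes the rate polynomially. For example, $\Delta=(\epsilon\wedge r)^2$ when $p\ge2$, whereas the comparison $\|h\|_1\le\|h\|_p$ yields only the bias term of (2).

The condition for a gain from transfer is the same for every $p$. We have $R=o(r^2)$ exactly when $\epsilon=o(r)$, $\gamma>\beta$, and either $\beta_P>\beta$ or $m/n\to\infty$. Since $\Phi$ does not depend on $\beta_P\in[0,\beta]$, auto-smoothing holds with no logarithmic loss, even for a discontinuous source.

## 4 Adaptive Clip-and-Correct Algorithm

Algorithm 1 already adapts to $\epsilon$ and $p$, so it remains to choose $s$ and $\kappa$. The usual bound for validation among $I$ candidates adds $(\ln I)/n$ to the risk. This is too much when $\Phi\asymp1/n$. We avoid the loss by using the fact that every coefficient of $U_s$ is monotone in $s$.

**Algorithm 2** (no inputs). Take disjoint target subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $N=\lfloor n/3\rfloor$. Carry out Steps 1–3 for each $\kappa=1,\dots,\lceil\ln n\rceil$.

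1. *Thin the path.* Run through the values $s=1/\kappa+i/(J(n\vee m)+1)\le\kappa$, $i=0,1,\dots$, in increasing order. Retain the first $U_s$, and then each $U_s$ at $L_2$ distance at least $n^{-1/2}$ from the last one retained. Call the retained functions $U^1,\dots,U^I$.
2. *Form two families on $\mathcal D_1$.* Let $\hat f_i^{\rm sp}$ be the output of Steps 2–3 of Algorithm 1 applied to $U^i$. With $y^i=S(Y-U^i)$, let
$$\hat f_i^{\rm poly}=U^i+\sum_k[y^i_{0k}]_\kappa\,\phi_{0k}.$$
3. *Validate.* From each family, choose the member with the least mean squared error on $\mathcal D_2$, and truncate it at $\kappa$.
4. *Choose $\kappa$.* Among the $2\lceil\ln n\rceil$ functions so obtained, output the one, $\hat f_{\rm ada}$, that minimizes the mean squared error on $\mathcal D_3$ plus $\kappa^3/n$.

**Theorem 4 (Adaptive upper bound).** *For every choice of the parameters of $F$,*
$$\sup_F\mathbb E\|\hat f_{\rm ada}-f\|^2\le C\Phi .$$

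The number of candidates and the dimension of each local fit are polylogarithmic. For fixed $d$, the algorithm therefore uses $O((n+m)\ln^C(n+m))$ arithmetic operations.

## 5 Multiple Source Domains

Suppose there are $K$ independent source samples, of total size $m$, and that $(Q,P_j)\in F$ for each $j$.

**Corollary 1.** *For fixed $K$, the minimax risk is of order $\Phi$. It is attained by Algorithm 2 applied to the largest source sample.*

*Proof.* For the lower bound, take $P_1=\dots=P_K$ in Theorem 2. For the upper bound, the largest sample has size at least $m/K$, and Theorem 4 applies. ∎

This also closes the logarithmic gap in the multiple-source theorems of Cai and Pu, whose constants likewise depend on $K$.

## 6 Discussion

The order of the minimax risk is now known throughout the model, and adaptation costs only a constant factor. The exact constant is known only under the conditions of Theorem 3, and the estimator that attains it uses the parameters of the class. We have not treated $p<1$. Nor have we treated many sources with different unknown bias strengths; Chakraborty and Maity (2026) study the cost of adaptation in such settings.

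## Appendix: Proofs

### A.1 Preliminaries

We take $\kappa_0$ larger than $\bar\beta$, $1/\bar\beta$, $2/C^L$, $T$ (or $\gamma$, if finite), and the uniform bounds on $f$ and $g+\psi$. We also require $\mathbb E(e^{xz}\mid X)\le e^{\kappa_0x^2/2}$ for all admissible noise. Other constants may depend on $\kappa$. The estimators are truncated and $\Phi\ge1/n$, so in the upper bounds we may assume that $n$ is large.

Subtracting a Taylor polynomial and applying Cauchy–Schwarz gives
$$|u_{jk}|\le C_0La_j(s)\qquad\text{for }u\in\mathcal H(s,L),\ 0<s\le\kappa .$$
Here $C_0$ depends only on $s$ and $d$, so we may also require $\kappa_0\ge C_0(L_P\vee L_Q)$ for $s=\bar\beta$. In all cases, $|\psi_{jk}|\lesssim a_j(\gamma)$. Hölder's inequality on the support of $\phi_{jk}$ gives
$$\sum_k|u_{jk}|^q\lesssim2^{jd(1-q/2)}\|u\|_q^q .\tag{4}$$

Define $b=(\lambda/n)^{1/(2\beta+d)}$ and $t=\epsilon^q/b^{q\beta+d}$. These will be the width and the number of the bumps. Then
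$$\Delta=\min\Big\{r^2,\frac{t\lambda}n,\frac{t^{\theta/q}\lambda}n\Big\},\qquad \frac{b^{-d}}t=\Big(\frac{b^\beta}\epsilon\Big)^q=\lambda^{\frac{q\beta}{2\beta+d}}\Big(\frac r\epsilon\Big)^q.\tag{5}$$

Call the case $q<2$, $\epsilon\le r$, $t\ge1$ *intermediate*. Outside this case, $\Delta=r^2\wedge\epsilon^\theta$. Within it,
$$\epsilon^q\ge1/n,\qquad 1\le t\le b^{-d},\qquad \ln(eb^{-d}/t)\asymp\lambda\lesssim\ln n .$$
Since $x\ln(eD/x)$ increases on $[0,D]$, we then have $t\lambda\gtrsim\ln(eb^{-d})\gtrsim\ln n$. Thus
$$\Delta\gtrsim(\ln n)/n\quad\text{in the intermediate case.}\tag{6}$$

**Lemma 2.** *Let $\kappa\ge\kappa_0$, and consider a sample of size $N$ from either domain.*

*(i) $\mathbb P(\mathcal E^c)\lesssim1/N$. On $\mathcal E$, $Sv=v$ for all $v\in V_J$.*

*(ii) For fixed $u$, $\mathbb E\|Su\|^2\lesssim\|u\|^2$. If $\|u\|_\infty\le C$ and $1\le q\le2$, then $\mathbb E\|Su\|_q^2\lesssim(\|u\|_q+N^{-1/q})^2$.*

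*(iii) Given the design, $\xi=Sz$ satisfies $\mathbb Ee^{\langle\xi,v\rangle}\le\exp\{\kappa^2\|v\|^2/(2N)\}$ for all $v\in V_J$.*

*Proof.* On each cube, take an orthonormal polynomial basis. Its elements are bounded by $C2^{Jd/2}$. The empirical Gram matrix $\mathbf G$ is block diagonal, and $\mathbb E\mathbf G\succeq C^LI$. Each entry averages variables whose size and variance are at most $C2^{Jd}$. Bernstein's inequality and a union bound give $\|\mathbf G-\mathbb E\mathbf G\|_{\rm op}\le C^L/2$, except with probability $CNe^{-c\ln^2N}$. This proves (i).

On $\mathcal E$ we have $\|\mathbf G^{-1}\|_{\rm op}\le\kappa$. We claim that
$$\|Su\|_q^q\lesssim Z:=N^{-1}\textstyle\sum_i|u(X_i)|^q .$$
For $q=2$ this holds because $S$ is an empirical projection. For $q=1$, the coefficient vector on a cube $B$ has norm at most $C2^{Jd/2}N^{-1}\sum_{X_i\in B}|u(X_i)|$, and each basis function has $L_1$ norm at most $2^{-Jd/2}$. Riesz–Thorin interpolation gives the remaining $q$. Now $\mathbb EZ\lesssim\|u\|_q^q$, and $\mathbb EZ^2\lesssim(\|u\|_q^q+1/N)^2$ for bounded $u$. Jensen's inequality gives (ii).

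Finally, $\langle\xi,v\rangle=\sum_iw_iz_i$, where
$$w_i=N^{-1}(\mathbf G^{-1}v)(X_i),\qquad\textstyle\sum_iw_i^2=N^{-1}\langle v,\mathbf G^{-1}v\rangle.\tag{7}$$
This gives (iii). ∎

### A.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* If $m\ge n$ and $j\ge1$, then $(U_s)_{jk}$ is $\tilde g_{jk}$ clipped at a level between $\kappa a_j(\bar\beta)$ and $2\kappa a_j(\bar\beta)$. For $j>J(m)$ this is true because $\tilde g_{jk}=0$. In all cases, therefore, $|(f-U_s)_{jk}|\lesssim a_j(\beta)$. This settles level $0$ and the case $\gamma'=\beta$, so assume $\gamma'>\beta$.

If $m<n$, then $\beta_P>\beta$ and $|f_{jk}|\le Ca_j(\beta)\wedge(Ca_j(\gamma')+|h_{jk}|)$. Take $\tilde h=h$ and $\zeta=0$.

Now let $m\ge n$. Off the event $\mathcal E$ for the source sample, take $\tilde h=0$ and $\zeta=f$, at a cost $C/m$. On $\mathcal E$, use the following property of clipping:
$$|(U_s)_{jk}-x|\le|\tilde g_{jk}-x|\wedge3\kappa a_j(\bar\beta)\qquad\text{whenever }|x|\le\kappa a_j(\bar\beta).$$

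- If $\beta_P>\beta$, take $x=g_{jk}$, $f_0=g$ and $\tilde h=h$. Then $\tilde g-g=(Sf_0-f_0)+\xi$, and $|f_{jk}-g_{jk}|\le(|\psi_{jk}|+|h_{jk}|)\wedge Ca_j(\beta)$.
- If $\beta_P\le\beta$, take $x=f_{jk}$, $f_0=f-\psi$ and $\tilde h=Sh$. Then $\tilde g-f=(Sf_0-f_0)+\xi-\psi-\tilde h$.

In both cases the asserted inequality holds with
$$\zeta_{jk}=|(Sf_0-f_0)_{jk}|+\big(|\xi_{jk}|\wedge3\kappa a_j(\bar\beta)\big).$$
The coefficients of $f_0$ are at most $Ca_j(\bar\beta)$ in size, and $Sf_0-f_0=(S-I)(f_0-\Pi_{J(m)}f_0)$. By Lemma 2,
$$\mathbb E\|\zeta\|^2\lesssim2^{-2J(m)\bar\beta}+\sum_j2^{jd}\big(m^{-1}\wedge a_j(\bar\beta)^2\big)\lesssim\rho(m,\bar\beta).$$
Since $h=f-g-\psi$ is bounded and $m\ge n$, Lemma 2(ii) gives the bound on $\tilde h$. ∎

For $N=\lfloor n/3\rfloor$, define
$$\mathcal C(u)=\min_{v\in V_{J(N)}}\{\|u-v\|^2+\operatorname{pen}(v)/n\}\le\|u\|^2 .$$
The penalty is an increasing and subadditive function of the support. Hence
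$$|u_{jk}|\le|u'_{jk}|+|u''_{jk}|\ \text{ for all }j,k\quad\Longrightarrow\quad\mathcal C(u)\le2\mathcal C(u')+2\mathcal C(u'').\tag{8}$$

**Lemma 3.** *Steps 2–3 of Algorithm 1, applied to a fixed function $U$, have risk at most $C\{\mathcal C(f-U)+1/n\}$.*

*Proof.* Put $\omega=\kappa^2/N$. For an index set $A$, let $\xi_A$ be the projection of $\xi$ onto the corresponding basis functions. A $1/2$-net of the unit sphere and Lemma 2(iii) give
$$\mathbb P\big(\|\xi_A\|^2>8\omega(|A|\ln5+x)\big)\le e^{-x}.$$
For $1\le a\le D$ we have $\binom Da\le(eD/a)^a$ and $a\ln(eD/a)\ge a\vee\ln(eD)$. Therefore
$$\sum_Ae^{-3\operatorname{pen}(A)}\le\prod_j(1+1/D_j)\le e^3.$$
By a union bound, $Z=\max_A(\|\xi_A\|^2-40\omega\operatorname{pen}(A))_+$ satisfies $\mathbb EZ\lesssim\omega$.

Let $u=f-U$ and $\mu=Su$, so that $y=\mu+\xi$. Let $v$ attain $\mathcal C(u)$, and let $A,\hat A$ be the supports of $v,\hat v$. The definition of $\hat v$ gives
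$$\|\hat v-\mu\|^2+160\omega\operatorname{pen}(\hat v)\le\|v-\mu\|^2+160\omega\operatorname{pen}(v)+2\langle\xi,\hat v-v\rangle .$$
The last term is at most $4\|\xi_A\|^2+4\|\xi_{\hat A}\|^2+\frac12\|\hat v-\mu\|^2+\frac12\|v-\mu\|^2$. Thus
$$\|\hat v-\mu\|^2\le3\|v-\mu\|^2+640\omega\operatorname{pen}(v)+16Z .$$
On $\mathcal E$ we have $v-\mu=S(v-u)$, so Lemma 2(ii) and the triangle inequality give the required bound there. Truncation does not increase the loss, and it limits the contribution of $\mathcal E^c$ to $C/n$. ∎

**Lemma 4.** *(i) If $|u_{jk}|\le a_j(s)$ for all $j,k$, where $0<s\le\infty$, then $\mathcal C(u)\lesssim\rho(n,s)$.*

*(ii) For every $u$, $\|u^*\|^2\lesssim\|u\|_q^\theta$.*

*(iii) In the intermediate case, $\mathcal C(u^*)\lesssim(t\lambda/n)(1+\|u\|_q^2/\epsilon^2)$.*

*Proof.* For (i), keep all levels with $2^j\le n^{1/(2s+d)}$.

For $q=2$, part (ii) is Parseval's identity. For $q<2$, (4) gives
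$$\sum_k(u^*_{jk})^2\lesssim\min\big\{2^{jd(2/q-1)}\|u\|_q^2,\ \ 2^{-j\beta(2-q)}\|u\|_q^q\big\}.\tag{9}$$
The two geometric sequences cross where $2^{-j(\beta+d/q)}=\|u\|_q$. Their common value there is $\|u\|_q^\theta$, which proves (ii).

For (iii), define $j_0$ by $2^{-j_0}\le b<2^{1-j_0}$. Then $0\le j_0\le J(N)$ for large $n$. At each level $j\le j_0$, keep the $\lfloor x_j\rfloor\wedge D_j$ largest coefficients of $u^*$, where $x_j=t2^{-(j_0-j)d/2}$. Since $D_j/x_j\lesssim b^{-d}/t$, the penalty is at most
$$\sum_{j\le j_0}x_j\ln(e+eD_j/x_j)\lesssim t\lambda .$$
Each discarded coefficient at level $j$ is at most $(\sum_k|u_{jk}|^q/x_j)^{1/q}$. By (4) and (5), the energy discarded at these levels is at most
$$C\sum_{j\le j_0}\Big(\frac{2^{jd}}{x_j}\Big)^{2/q-1}\|u\|_q^2\lesssim\Big(\frac{b^\beta}\epsilon\Big)^{2-q}\|u\|_q^2=\frac{t\lambda}n\,\frac{\|u\|_q^2}{\epsilon^2}.$$
By (9), the levels above $j_0$ have energy at most $Cb^{\beta(2-q)}\|u\|_q^q=C(t\lambda/n)\|u\|_q^q/\epsilon^q$. ∎

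*Proof of Theorem 1.* Take $\tilde h$ from Lemma 1. Lemma 4(i) gives $\mathcal C(\tilde h^*)\lesssim r^2$. Since $q\le\theta\le2$, part (ii) gives
$$\mathbb E\|\tilde h^*\|^2\lesssim\epsilon^\theta+1/n.\tag{10}$$
In the intermediate case $n^{-1/q}\le\epsilon$, so part (iii) gives $\mathbb E\,\mathcal C(\tilde h^*)\lesssim t\lambda/n$. In every case, then, $\mathbb E\,\mathcal C(\tilde h^*)\lesssim\Delta+1/n$. By (8), for every $s$ allowed in Lemma 1,
$$\mathbb E\,\mathcal C(f-U_s)\lesssim\rho(n,\gamma')+\Delta+\rho(n\vee m,\bar\beta)\lesssim\Phi.\tag{11}$$
Apply Lemma 3 conditionally on the source sample. ∎

### A.3 Proof of Theorem 2

Use uniform designs and $N(0,1/(2u_2))$ noise, which is admissible. With $N$ such observations, the minimax risk over a ball $\mathcal H(s,c)$ is at least $c'\rho(N,s)$ (Stone, 1982). Taking $f=g\in\mathcal H(\bar\beta,c)$ gives $R\gtrsim\rho(n\vee m,\bar\beta)$.

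From now on let $g=0$, so that the source is uninformative. Take $f=\psi\in\mathcal H(\gamma\vee\beta,c)$, or a small constant if $\gamma=\infty$. This gives $R\gtrsim\rho(n,\gamma\vee\beta)$.

It remains to prove $R\gtrsim\Delta$, for which we take $\psi=0$. Fix a smooth $\varphi\ne0$ supported inside $(0,1)^d$, with $|\varphi|\le1$. Copies of $\varphi$ rescaled to disjoint cubes of side $w\le1$, with amplitudes at most $c_1w^\beta$, sum to a member of $\mathcal H(\beta,L_Q)$ if $c_1\le1$ is small. We use Assouad's and Fano's lemmas (Tsybakov, 2009, Chapter 2).

First take a grid with $w\asymp n^{-1/(2\beta+d)}$, and put a bump of amplitude $\pm c(\epsilon\wedge r)$ in every cube. Changing one sign has bounded Kullback–Leibler divergence, so Assouad's lemma gives $R\gtrsim(\epsilon\wedge r)^2$. This suffices if $p\ge2$, or if $\epsilon\ge c_0r$ for a fixed $c_0>0$.

Now let $p=q<2$ and $\epsilon<c_0r$. Put
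$$w=b\wedge\epsilon^{q/(q\beta+d)},\qquad G=\lfloor\epsilon^q/w^{q\beta+d}\rfloor\ge1,\qquad H=\big\lfloor\lfloor1/w\rfloor^d/G\big\rfloor .$$
Then $H\ge2^{-d}(w^\beta/\epsilon)^q-1$ and $w^\beta/\epsilon\ge(r/\epsilon)^{d/(q\beta+d)}$. For small $c_0$, it follows that $H\ge16$ and $\ln H\gtrsim\lambda$.

Form $G$ disjoint groups of $H$ cubes of side $w$. Independently in each group, put one bump of amplitude $c_1w^\beta$ in a uniformly chosen cube. The resulting $f$ satisfies $\|f\|_q^q\le Gw^{q\beta+d}\le\epsilon^q$.

Fix the bumps outside one group. For small $c_1$, the divergence between two positions in that group is at most $Cc_1^2nw^{2\beta+d}\le Cc_1^2\lambda\le\frac14\ln H$. By Fano's lemma, any guess of the position fails with probability at least $1/2$. Guessing the bump nearest to $\hat f$ shows that the expected loss on the group is at least $cw^{2\beta+d}$. Summing over groups,
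$$R\gtrsim Gw^{2\beta+d}\ge\tfrac12\epsilon^qw^{(2-q)\beta}\ge\tfrac12\Delta.\qquad∎$$

### A.4 Proof of Theorem 4

**Lemma 5.** *Let $v_i$ be finitely many fixed functions with $1\vee\|v_i-f\|_\infty\le\tau_i$. Let $d_i=\mathbb E(v_i-f)^2(X)$ and $\pi_i\ge0$. Suppose $\hat\imath$ minimizes the mean squared error on $N=\lfloor n/3\rfloor$ target observations plus $\pi_i$. Then $d_{\hat\imath}\le\min_i(3d_i+4\pi_i)+4Z$, where $Z\ge0$ and*
$$\mathbb P(Z>x)\le2\sum_i\exp\{-cn(d_i+\pi_i+x)/\tau_i^2\},\qquad x>0 .$$
*The constant $c$ depends only on $u_1,u_2$.*

*Proof.* Let $\ell_i$ be the sample mean of $(v_i-f)^2(X)-2z(v_i-f)(X)$. Then $\hat\imath$ minimizes $\ell_i+\pi_i$. Each summand has mean $d_i$, and for $a\ge2$ its $a$-th absolute moment is at most $a!\,d_i(C\tau_i^2)^{a-1}$. Bernstein's inequality gives the stated tail for
$$Z=\max_i(|\ell_i-d_i|-d_i/2-\pi_i)_+ .$$
Finally, $d_{\hat\imath}/2\le\ell_{\hat\imath}+\pi_{\hat\imath}+Z\le\ell_i+\pi_i+Z\le3d_i/2+2\pi_i+2Z$. ∎

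We apply Lemma 5 conditionally on the data used in earlier steps, noting that $d_i\asymp\|v_i-f\|^2$. In Step 4 we may take $\tau\le C\kappa$ and $\pi=\kappa^3/n$, so
$$\mathbb EZ\lesssim n^{-1}\sum_\kappa\kappa^2e^{-c\kappa}\lesssim1/n .$$
It therefore suffices to fix $\kappa=\lceil\kappa_0\rceil$ and show that one of the two functions chosen in Step 3 has risk $O(\Phi)$.

Since $s\ge1/\kappa$, we have $\|U_s\|_\infty\le C\sum_j2^{-js}\le C$. Each coefficient of $U_s$ is monotone in $s$, so the increments $U^{i+1}-U^i$ have nonnegative inner products. Hence
$$\|U^i-U^{i'}\|^2\ge|i-i'|/n,\tag{12}$$
and in particular $I\le Cn$. The grid contains a value $s$ allowed in Lemma 1, and some $U^{i_0}$ is within $n^{-1/2}$ of this $U_s$. The index $i_0$ depends only on the source sample.

*The sparse family.* By (8), (11) and Lemma 3, $\hat f^{\rm sp}_{i_0}$ has risk $O(\Phi)$. By Lemma 5, the member chosen from this family has risk $O(\Phi+(\ln n)/n)$. This is $O(\Phi)$ if $\gamma<\infty$, if $m<n$, or if $\Delta=r^2$. By (6), it is also $O(\Phi)$ in the intermediate case.

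*The polynomial family.* In the remaining case, $\gamma'=\infty$ and $\Delta=\epsilon^\theta$. Let $u=f-\Pi_0f-U^{i_0}$. Lemma 1 and (10) give $\mathbb E\|u\|^2\lesssim\Phi$. On $\mathcal E$,
$$\Pi_0y^{i_0}-\Pi_0f=\Pi_0Su+\Pi_0\xi .$$
Since $|f_{0k}|\le\kappa$, Lemma 2 shows that $\hat f_{i_0}^{\rm poly}$ has risk $O(\Phi)$.

The functions $\hat f_i^{\rm poly}$ are uniformly bounded. They also satisfy (12), because every $U^i$ is orthogonal to $V_0$. If $i_1$ minimizes $d_i$, the triangle inequality gives $d_i\ge C^L|i-i_1|/(4n)$. The tail bound in Lemma 5 is therefore at most $Ce^{-cnx}$, whatever the value of $I$. So $\mathbb EZ\lesssim1/n$, and the chosen member has risk $O(\Phi)$. ∎

### A.5 Proof of Theorem 3

**Reductions.** On a cube $B$ of side $a\le1$, Taylor's formula and the equivalence of norms on polynomials give
$$\sup_B|u|\le C\big(a^{-d/p}\|u\|_{L_p(B)}+a^\beta|u|_{\beta,B}\big),\tag{13}$$
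where $|u|_{\beta,B}$ is the seminorm on $B$. For $a=1$, the same bound holds for all derivatives of order below $\beta$.

Inequality (3) is invariant under dilations and scalar multiples, so we may normalize $|\varphi|_\beta=\|\varphi\|=1$. Then (13) gives $\|\varphi\|_\infty\le C$, and hence $1\le C\|\varphi\|_p^p$. Thus $\mathcal K_k<\infty$.

The hypotheses imply $\epsilon\ge1/n$ for large $n$, so $\lambda\lesssim\ln n$. It follows that $\lambda\to\infty$, $t\to\infty$, $b\to0$, and eventually $\Delta=t\lambda/n$. By passing to subsequences, we may assume that
$$\frac{2\sigma^2\lambda_k}{C^L\lambda}\to E_k,\qquad0\le k\le d .$$
Here $E_0>0$ and $E_d=0$. We also have $0\vee\ln(b^{k-d}/t)=\lambda_k+o(\lambda)$.

Rescale every function $u$ to $b^{-\beta}u(b\,\cdot)$ on $\Omega=[0,1/b]^d$. This preserves $|u|_\beta$ and multiplies squared $L_2$ norms by $n/\lambda$. The bias constraint becomes $\|h\|_p^p\le t$. We must show that the rescaled minimax risk is $(\Gamma+o(1))t$, where
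$$\Gamma=\max_k\mathcal K_k(L_Q^dE_k^\beta)^{\frac{2-p}{2\beta+d}} .$$
Fix $\eta\in(0,1)$.

**Lower bound.** Let $k$ attain $\Gamma$, so that $E_k>0$. By scaling a near-extremizer of (3), choose $\varphi$ on $\Omega_k$ with
$$|\varphi|_\beta<L_Q,\qquad\|\varphi\|^2<E_k,\qquad\|\varphi\|^2>(\Gamma-\eta)\|\varphi\|_p^p .$$
Take $g=\psi=0$. Let the target density equal $C^L$ on a small cube $[0,c]^d$, which is possible because $C^U>1$.

Inside this cube, place $\asymp b^{k-d}$ translates of $b^\beta\varphi(\cdot/b)$ along the last $d-k$ coordinates, with spacing a large constant times $b$. For large $n$, any subset of them sums to a member of $\mathcal H(\beta,L_Q)$. Indeed, the spacing makes the Hölder quotients between different bumps small, and all derivatives of order below $\beta$ tend to zero uniformly.

Form $G=\lfloor t/\|\varphi\|_p^p\rfloor$ groups of $H$ sites each, with $\ln H\sim\lambda_k$. Independently in each group, put one bump at a uniformly chosen site. The sum $f$ satisfies $\|f\|_p\le\epsilon$.

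We next choose the noise. For $1<u_1'<u_1$, a symmetric variable with tail $1\wedge u_1'e^{-u_2x^2}$ has variance $(1+\ln u_1')/u_2$. Clip it at a high level, and call its law $\mu$ and its variance $\sigma_1^2$. We can arrange that $\|\varphi\|^2\sigma^2/\sigma_1^2<E_k$.

Let $\mu_a$ be the exponential tilt of $\mu$ with mean $a$. Its density with respect to $\mu$ is $1+O(a)$, so
$$\mu_a(|y-a|\ge x)\le(1+O(a))\,u_1'e^{-u_2(x-|a|)_+^2}.$$
Because the support is bounded and $u_1'<u_1$, the centred law is admissible for small $a$. Let $Y\mid X\sim\mu_{f(X)}$. Under $\mu_a$, the function $\ln(d\mu_a/d\mu)$ is uniformly $O(a)$ and has mean $(1+O(a))a^2/(2\sigma_1^2)$.

Fix a group. Let $\Lambda_i$ be the likelihood ratio of a bump at site $i$ against no bump in the group. The likelihood factors over groups, so site $i$ has posterior probability $\pi_i=\Lambda_i/\sum_{i'}\Lambda_{i'}$. When the bump is at $i$, $\ln\Lambda_i$ has variance $O(\lambda)$ and mean
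$$(1+o(1))\frac{\lambda C^L\|\varphi\|^2}{2\sigma_1^2}\le(1-2c)\ln H$$
for some $c>0$. A change of measure, the identity $\sum_i\pi_i=1$ and Chebyshev's inequality give
$$\bar\pi:=\frac1H\sum_i\mathbb E_i\pi_i\le\max_i\mathbb P_i(\Lambda_i>H^{1-c})+H^{-c}\to0 .$$
The bumps are orthogonal, so the rescaled Bayes risk of the group is $\|\varphi\|^2(1-\bar\pi)$. Summing over groups gives at least $(\Gamma-\eta-o(1))t$.

**Upper bound.** All $o(\cdot)$ terms below are uniform over $F$.

*Step 1: a pilot estimate.* Using $\lceil n/\ln n\rceil$ target observations, compute $y=S(Y-U_{\beta_P})$ and set
$$U=U_{\beta_P}+\sum_k[y_{0k}]_\kappa\phi_{0k},\qquad\zeta=g+\psi-U .$$
Then $f-U=h+\zeta$. In the original units, the proof of Lemma 1 gives $\mathbb E\|\zeta-\Pi_0\zeta\|^2\lesssim\rho(m,\beta_P)$. On $\mathcal E$,
$$\Pi_0y-\Pi_0(g+\psi)=\Pi_0\{S(\zeta-\Pi_0\zeta)+Sh+\xi\},$$
and $\|\Pi_0Sh\|\lesssim\|Sh\|_1$. Lemma 2 now gives $\mathbb E\|\zeta\|^2\lesssim\rho(m,\beta_P)+\epsilon^2+(\ln n)/n=o(\Delta)$. From here on we use the rescaled units, in which $\mathbb E\|\zeta\|^2=o(t)$.

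*Step 2: the estimator.* Choose a smooth $\chi$, supported in $[-1,1]^d$, with $0\le\chi\le1$ and $0<\int\chi^p\le(1+\eta)\int\chi^2$. We then fix a large $W$, a small $\eta'$ and a small $\delta$, in that order.

Partition $\Omega$ into congruent cubic cells with side in $[\delta,2\delta]$. For a cell $B$, let $B^+$ be the box formed by the cells within sup-distance $2W$ of $B$. The *type* $k$ of $B$ is the number of facets of $\Omega$ that $B^+$ touches. There are $O(b^{k-d})$ cells of type $k$. Write $\|\cdot\|_B$ for the norm of $L_2(B)$.

Since $\beta$ is not an integer and $g+\psi$ is smoother than $\beta$, its seminorm on sets of original diameter $O(b)$ tends to zero. Hence
$$|h|_{\beta,B^+}\le L_Q+o(1).\tag{14}$$

Let $S$ now denote the cellwise least squares fit of degree $\lfloor\beta\rfloor$ on the remaining target observations. Put $\hat h=S(Y-U)=Sh+S\zeta+\xi$. *Keep* a cell of type $k$ if
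$$\|\hat h\|_{B^+}>\sqrt{E_k}+3\eta .$$
The estimator equals $U+\hat h$ on kept cells and $U$ elsewhere. It is truncated at $L_Q$ in the original units.

Each cell has expected sample size at least $n^c$. As in Lemma 2, the Gram matrices in the original units have eigenvalues in $[C^L-o(1),2C^U]$, outside an event of probability $o(1/n)$. That event is negligible because of the truncation, and we work on its complement. There $\sup_B|Su|\le C\sup_B|u|$, with $C$ independent of $\delta$. Consequently
$$|Sh-h|\le C\delta^\beta,\qquad\mathbb E\|S\zeta\|^2=o(t).$$
Take $\delta$ so small that $\|Sh-h\|_{B^+}\le\eta$.

*Step 3: the noise.* Integrating the tail bound shows that the noise variance is at most $\sigma^2$. Thus $\ln\mathbb E(e^{xz}\mid X)\le(1+O(|x|))\sigma^2x^2/2$ as $x\to0$.

Let $v$ be a piecewise polynomial on $B^+$ with norm one. Rescaling (7) gives $\langle\xi,v\rangle=\sum_iw_iz_i$, with
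$$\sum_iw_i^2\le\frac{1+o(1)}{C^L\lambda},\qquad\max_i|w_i|=O(b^\beta/\lambda).$$
These $v$ lie in a space of bounded dimension. Chernoff's bound, with a parameter of order $\lambda$, and arbitrarily fine nets give, for fixed $x,a>0$ and conditionally on the design,
$$\mathbb P(\|\xi\|_{B^+}>x)\le\exp\Big\{-(1-o(1))\frac{C^L\lambda x^2}{2\sigma^2}\Big\},\qquad\mathbb E\|\xi\|_{B^+}^a=O(\lambda^{-a/2}),$$
the moment bound following from sub-Gaussianity.

Call $B$ *noisy* if $\|\xi\|_{B^+}>\sqrt{E_k}+\eta$. This has probability at most $e^{-\lambda_k-2c\lambda}$ for some $c=c(\eta)>0$. Hölder's inequality with a large $a$ yields
$$\sum_B\mathbb E\big[(1+\|\xi\|_B^2)\mathbf 1\{B\text{ noisy}\}\big]\lesssim\sum_kb^{k-d}e^{-\lambda_k-c\lambda}=o(t).\tag{15}$$

*Step 4: kept cells.* Call $B$ *active* if $\sup_{B^+}|h|>\eta'$. Choose $\eta'$ so that inactive cells satisfy $\|h\|_{B^+}\vee\|Sh\|_{B^+}\le\eta$.

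Apply (13) on a grid whose small side depends only on $\eta'$. By (14), each cube of this grid that meets $\{|h|>\eta'\}$ has $\int|h|^p\ge c(\eta')$. The active cells therefore have total volume at most $C_1t$, where $C_1$ does not depend on $\delta$.

A kept cell is active, is noisy, or has $\|S\zeta\|_{B^+}>\eta$. The expected number of cells of the last kind is $o(t)$, and these cells are determined by the pilot and the design. The loss on a kept cell is at most
$$C\delta^{2\beta}\operatorname{vol}(B)+3\|S\zeta-\zeta\|_B^2+3\|\xi\|_B^2 .$$
By (15), the total risk on kept cells is at most $CC_1\delta^{2\beta}t+o(t)$. For small $\delta$, this is at most $\eta t+o(t)$.

*Step 5: discarded cells.* The loss on these cells is the integral of $(h+\zeta)^2\le(1+\eta)h^2+(1+1/\eta)\zeta^2$, so it suffices to bound the integral of $h^2$. Call $B$ *faint* if $\|h\|_{B^+}\le\sqrt{E_k}+5\eta$. A discarded cell that is not faint is active, and it satisfies
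$$\|S\zeta+\xi\|_{B^+}\ge\|h\|_{B^+}-\sqrt{E_k}-4\eta\ge c(\eta)\|h\|_{B^+}.$$
Such cells contribute $O(\mathbb E\|S\zeta\|^2+t/\lambda)=o(t)$ in expectation.

Let $\mathcal F$ be the union of the faint cells, and put $\chi_y(x)=\chi((x-y)/W)$ for $y\in\mathbb R^d$. Suppose the support of $\chi_y$ meets a faint cell $B$ of type $k$. Then $\chi_y$ vanishes on $\Omega\setminus B^+$. So $h\chi_y$ extends by zero to the copy of $\Omega_k$ bounded by the facets that $B^+$ touches.

By (13) and (14), the derivatives of $h$ of order below $\beta$ are bounded on $B^+$, uniformly in $W$. For large $W$ and $n$, Leibniz's rule gives
$$|h\chi_y|_\beta\le L_Q+o(1)+C_\chi W^{-(\beta-\lfloor\beta\rfloor)}\le L_Q+\eta .$$
Also $\|h\chi_y\|\le\sqrt{E_k}+5\eta$. Inequality (3) now gives
$$\int_{\mathcal F}h^2\chi_y^2\le\Gamma_\eta\int_\Omega|h|^p\chi_y^p,\qquad\Gamma_\eta=\max_{k\le d}\mathcal K_k\big\{(L_Q+\eta)^d(\sqrt{E_k}+5\eta)^{2\beta}\big\}^{\frac{2-p}{2\beta+d}} .$$
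For all other $y$ the left side is zero. Integrating over $y$ yields $\int_{\mathcal F}h^2\le(1+\eta)\Gamma_\eta t$.

The rescaled risk is therefore at most $\{(1+\eta)^2\Gamma_\eta+\eta+o(1)\}t$. Since $\Gamma_\eta\to\Gamma$ as $\eta\to0$, the two bounds match. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Sci.* 67.

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Cai, T. T. and Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā B* 63.

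Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.* 49.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

Du, S. S., Koushik, J., Singh, A. and Póczos, B. (2017). Hypothesis transfer learning via transformation functions. *NeurIPS*.

Halconruy, H., Bobbia, B. and Lejamtel, P. (2026). Tessellation localized transfer learning for nonparametric regression. arXiv:2601.00987.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.

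Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.

Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. *Ann. Statist.* 49.

Ren, J., Madrid Padilla, C. M., Chen, Y. and Madrid Padilla, O. H. (2026). Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, X., Oliva, J. B., Schneider, J. and Póczos, B. (2016). Nonparametric risk and stability analysis for multi-task learning problems. *IJCAI*.

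Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* 31.

Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
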